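# A SHORT PROOF OF IDENTIFIABILITY FOR RESTRICTED LATENT CLASS MODELS WITH NOMINAL RESPONSES

Claude

*Autonomous unpublished manuscript*

Restricted latent class models (RLCMs) explain categorical responses through a few binary attributes. Liu and Culpepper (2024) derived conditions for strict and generic identifiability of nominal RLCMs from Kruskal's theorem. We prove both results directly, using one marginalization and a count of the nonzero entries of a square matrix. No tensor uniqueness theorem, diagonalization, or theory of analytic functions is needed. As in the original proof, the true class probabilities are positive and the parameters are recovered up to a permutation of the classes. The argument also sharpens the strict result. Given two simple structure items per attribute, the remaining items need only separate profiles that differ in exactly one attribute. This weaker condition is necessary when the competing model may contain all interactions and have any sparsity pattern.

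Key words: restricted latent class models, nominal responses, strict identifiability, generic identifiability, Kruskal's theorem.

## 1. Introduction

Latent class models describe a population as a mixture of groups within which item responses are independent. Restricted latent class models (RLCMs) label the groups by binary attribute profiles and let each item depend on only some of the attributes. The fitted classes can be interpreted only if the response distribution determines the parameters.

Prior research gave identifiability conditions for binary responses (Chen et al., 2020; Xu, 2017), polytomous responses (Culpepper, 2019; Fang et al., 2019), and multilayer models (Gu & Dunson, 2021). Liu and Culpepper (2024) treated nominal responses under a multinomial logit link. Following Allman et al. (2009), they split the items into three blocks and applied the uniqueness theorem of Kruskal (1977), a strategy that remains in use (e.g., see Zhang et al., 2026). Kruskal's theorem now has several proofs (Lovitz & Petrov, 2023; Rhodes, 2010; Taveira Blomenhofer & Lovitz, 2026), but each takes substantial work.

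The RLCM requires only the case in which two blocks have full column rank. This case is classical (Harshman, 1972; Leurgans et al., 1993), and there are two established approaches to it. The first, which goes back to Jennrich and Harshman, diagonalizes slices of the probability table simultaneously (e.g., see Bonhomme et al., 2016, Theorem 1; Rhodes, 2010, Lemma 1 and Corollary 2). The second asks which linear combinations of product terms are again products (Elby & Bub, 1994; Jiang & Sidiropoulos, 2004). The closest argument to ours is the version of the Elby–Bub proof given by Kirkpatrick (2001, Lemma A and Theorem A), and we borrow its comparison of coefficients. That theorem places independence and non-collinearity assumptions on both decompositions, whereas the competing RLCM here is arbitrary.

The goal of this paper is a short, self-contained proof of both theorems of Liu and Culpepper (2024). We expand each true class in terms of the competing classes, which is the reverse of Kirkpatrick's expansion. One marginal of this expansion supplies the only fact needed about the competitor, and counting then shows that the coefficients form a permutation matrix. Under simple structure the coefficients also factor over attributes, which leads to a weaker condition for strict identifiability.

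The rest of the paper has three sections and an appendix. Section 2 describes the models, Section 3 states the results, and Section 4 compares the argument with earlier ones. All proofs are in Appendix A.

## 2. Overview of Latent Class Models for Nominal Responses

Let $\boldsymbol Y=(Y_1,\ldots,Y_J)$ collect the responses to $J$ items, where $Y_j\in\{0,\ldots,M_j-1\}$ and $M_j\ge2$.

### 2.1. Unstructured Latent Class Models

Suppose there are $C$ classes. Class $c$ has probability $\pi_c$, and its members answer item $j$ according to a probability mass function $\theta_{jc}$. Independence within classes gives

$$
\Pr(\boldsymbol Y=\boldsymbol r)=\sum_c\pi_c\prod_{j=1}^J\theta_{jc}(r_j). \tag{1}
$$

### 2.2. Restricted Latent Class Models

In an RLCM the classes are the $C=2^K$ profiles $\alpha\in\{0,1\}^K$. The design vector $\boldsymbol a_\alpha$ has length $P\le 2^K$. It lists $1,\alpha_1,\ldots,\alpha_K$, followed by a fixed selection of products of distinct attributes. The response probabilities are

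$$
\theta_{j\alpha}(m)=\frac{\exp(\boldsymbol a_\alpha^\top\boldsymbol\beta_{jm})}{\sum_{m'=0}^{M_j-1}\exp(\boldsymbol a_\alpha^\top\boldsymbol\beta_{jm'})},\qquad \boldsymbol\beta_{j0}=\boldsymbol 0. \tag{2}
$$

We write $\boldsymbol B=(\beta_{jpm})$ for the array of coefficients. Thus $\beta_{j0m}$ is an intercept and $\beta_{jkm}$, for $1\le k\le K$, is a main effect of attribute $k$.

Note that $\boldsymbol a_\alpha^\top\boldsymbol\beta_{jm}=\log\{\theta_{j\alpha}(m)/\theta_{j\alpha}(0)\}$, and that the $2^K$ products of distinct attributes form a basis for the functions on $\{0,1\}^K$. Hence the response probabilities determine $\boldsymbol B$. When $P=2^K$, every collection of positive response probabilities arises from some $\boldsymbol B$.

**Definition 1.** Item $j$ has *simple structure* for attribute $k$ if at least one main effect $\beta_{jkm}$ is nonzero and all coefficients of the item vanish apart from these main effects and the intercepts.

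For such an item, $\theta_{j\alpha}=p_{j,\alpha_k}$ for two mass functions $p_{j0}$ and $p_{j1}$. These are distinct because their log odds differ.

## 3. Identifiability

### 3.1. Model Identifiability

Let $\Omega$ be the set of all pairs $(\boldsymbol\pi,\boldsymbol B)$, with no sparsity restriction and with zero class probabilities allowed. Write $(\boldsymbol\pi,\boldsymbol B)\sim(\bar{\boldsymbol\pi},\bar{\boldsymbol B})$ if some permutation $\sigma$ of the classes satisfies

$$
\bar\pi_{\sigma(\alpha)}=\pi_\alpha,\qquad \bar\theta_{j,\sigma(\alpha)}=\theta_{j\alpha}\qquad\text{for all } j,\alpha. \tag{3}
$$

We call $\sigma$ an *attribute relabeling* if it only reorders the attributes and exchanges the levels 0 and 1 of some of them.

**Definition 2.** (Strict Identifiability) A parameter $(\boldsymbol\pi,\boldsymbol B)$ is *identifiable* if every $(\bar{\boldsymbol\pi},\bar{\boldsymbol B})\in\Omega$ giving the same distribution of $\boldsymbol Y$ satisfies $(\boldsymbol\pi,\boldsymbol B)\sim(\bar{\boldsymbol\pi},\bar{\boldsymbol B})$. A set of parameters is *strictly identifiable* if each of its members is identifiable.

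### 3.2. Generic Identifiability

A binary array $\boldsymbol\Delta=(\delta_{jpm})$, with $\delta_{jp0}=0$, marks the active coefficients. Let $\Omega_{\boldsymbol\Delta}\subseteq\Omega$ consist of the parameters with $\beta_{jpm}=0$ whenever $\delta_{jpm}=0$. This set is the product of a simplex and a Euclidean space, and it carries the corresponding Lebesgue measure.

**Definition 3.** (Generic Identifiability) The set $\Omega_{\boldsymbol\Delta}$ is *generically identifiable* if almost all of its members are identifiable.

In both definitions the competitor may have a different sparsity pattern from the true parameter.

### 3.3. Identifiability Conditions

Fix an ordering of the items and divide them into the blocks $\{1,\ldots,K\}$, $\{K+1,\ldots,2K\}$, and $\{2K+1,\ldots,J\}$. The first two theorems are those of Liu and Culpepper (2024).

**Theorem 1.** (Strict Identifiability) *A parameter $(\boldsymbol\pi,\boldsymbol B)$ with all $\pi_\alpha>0$ is identifiable under the following conditions:*

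*(A1) For each $k=1,\ldots,K$, items $k$ and $K+k$ have simple structure for attribute $k$.*

*(A2) Whenever $\alpha\ne\alpha'$, some item $j>2K$ has $\theta_{j\alpha}\ne\theta_{j\alpha'}$.*

*If the competitor's first $K$ items also have simple structure, one for each attribute in any order, then $\sigma$ in Eq. 3 is an attribute relabeling. In particular, within the space defined by positivity, (A1), and (A2), the parameters are unique up to attribute relabeling.*

**Theorem 2.** (Generic Identifiability) *The set $\Omega_{\boldsymbol\Delta}$ is generically identifiable under the following conditions:*

*(B1) For each $k=1,\ldots,K$ and each $j\in\{k,K+k\}$, some option $m$ has $\delta_{jkm}=1$.*

*(B2) For each $k=1,\ldots,K$, some item $j>2K$ and option $m$ have $\delta_{jkm}=1$.*

*Remark 1.* Liu and Culpepper use the positivity of $\boldsymbol\pi$ in their proof, and we have made it explicit. It cannot be dropped: when $P=2^K$, the response probabilities of an empty class can be changed freely.

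*Remark 2.* Liu and Culpepper describe their equivalence as label switching of attributes, while their proof yields Eq. 3. Against a competitor of unspecified structure, nothing stronger than Eq. 3 holds in general. To see this, let $K\ge2$ and $P=2^K$, and let $\boldsymbol\pi$ have distinct entries. The $(2^K)!$ class permutations then give distinct members of $\Omega$ with the same response distribution, and only $K!\,2^K$ of them are attribute relabelings.

It is not even enough for the competitor to satisfy (A1) and (A2) with a different ordering of the items. For $K=2$, take three items measuring each of $\alpha_1$, $\alpha_2$, and $\alpha_1+\alpha_2 \bmod 2$. Any two of these three variables can serve as the attributes.

Our proof also shows how much of (A2) is needed.

**Theorem 3.** (A Sharp Condition) *Suppose all $\pi_\alpha>0$ and (A1) holds. The conclusions of Theorem 1 remain true if (A2) is replaced by the following condition:*

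*(A2′) Whenever $\alpha$ and $\alpha'$ differ in exactly one attribute, some item $j>2K$ has $\theta_{j\alpha}\ne\theta_{j\alpha'}$.*

*If $P=2^K$, then (A2′) is also necessary for identifiability in the sense of Definition 2.*

*Example 1.* Let $K\ge 2$ and $J=2K+1$, assume positivity and (A1), and let the last item be binary with log odds $\alpha_1+\cdots+\alpha_K$. This item does not separate profiles with the same number of attributes. Hence (A2) fails, and so does Kruskal's condition for the three blocks. Condition (A2′) holds, so the parameter is identifiable.

## 4. Discussion

The original proofs of Theorems 1 and 2 combine Kruskal's theorem with collapsing matrices, an inductive Kronecker factorization, Sylvester's rank inequality, and a theorem on the zeros of analytic functions. In Appendix A, Proposition 1 replaces Kruskal's theorem and a single product formula replaces the rank calculations. For Theorem 2 we keep the established idea of testing a determinant at one convenient point (Allman et al., 2009; Chen et al., 2020; Liu & Culpepper, 2024). Discarding the logit denominators makes that determinant a polynomial.

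The statement of Proposition 1 is classical, and the saving lies in its proof. The spectral proof in Rhodes (2010) first establishes the ranks and column spaces of the competing factors. It then changes bases, inverts a slice, matches joint eigenspaces on each side, and recovers the scalings. Our proof needs no change of basis, eigenspaces, or scalings. Unlike the proof of Kirkpatrick (2001), it needs no assumptions on the competing factors and no preliminary equality of spans.

The necessity statement in Theorem 3 concerns unrestricted competitors. Weaker conditions can suffice when the competitor is constrained, as in the monotone models with a known $Q$-matrix of Xu (2017) or the models with one attribute per item of Gu (2022). Finally, we treat $K$ as known, since the counting step requires that the competitor have no more classes than the true model.

## Appendix A Proof of Theorems

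### Preliminary Results

Let $x,y,z$ denote response patterns on the three blocks, and let $u_c,v_c,w_c$ be their mass functions in class $c$. By Eq. 1, two parameters give the same distribution exactly when

$$
\sum_c\pi_c\,u_c(x)\,v_c(y)\,w_c(z)=\sum_d\bar\pi_d\,\bar u_d(x)\,\bar v_d(y)\,\bar w_d(z)\qquad\text{for all }x,y,z, \tag{4}
$$

where each sum has $C$ terms. We write $\langle f,h\rangle=\sum_x f(x)h(x)$.

**Proposition 1.** *Suppose all $\pi_c>0$, the $u_c$ are linearly independent, the $v_c$ are linearly independent, and the $w_c$ are distinct. If Eq. 4 holds, then the competing classes can be renumbered so that $(\bar\pi_c,\bar u_c,\bar v_c,\bar w_c)=(\pi_c,u_c,v_c,w_c)$ for every $c$.*

*Proof.* Since the $u_c$ are linearly independent, there are functions $\phi_c$ with $\langle\phi_c,u_{c'}\rangle=\mathbb 1(c=c')$. Multiply Eq. 4 by $\phi_c(x)/\pi_c$ and sum over $x$ to obtain

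$$
v_c(y)\,w_c(z)=\sum_d g_{cd}\,\bar v_d(y)\,\bar w_d(z),\qquad g_{cd}=\frac{\bar\pi_d}{\pi_c}\langle\phi_c,\bar u_d\rangle. \tag{5}
$$

Summing over $z$ gives

$$
v_c=\sum_d g_{cd}\,\bar v_d. \tag{6}
$$

The span of the $C$ functions $\bar v_d$ thus contains $C$ linearly independent functions, so the $\bar v_d$ are linearly independent. Substitute Eq. 6 into the left side of Eq. 5 and compare the coefficients of $\bar v_d$:

$$
g_{cd}\,w_c=g_{cd}\,\bar w_d\qquad\text{for all }c,d. \tag{7}
$$

Because the $w_c$ are distinct, each column of the $C\times C$ matrix $G=(g_{cd})$ has at most one nonzero entry. Each row sums to one, as we see by summing Eq. 6 over $y$. There are at most $C$ nonzero entries and every row needs one, so $G$ is a permutation matrix.

Renumber the competing classes so that $G=I$. Equations 6 and 7 give $\bar v_c=v_c$ and $\bar w_c=w_c$. Summing Eq. 4 over $z$ and comparing the coefficients of $v_c$ gives $\bar\pi_c\bar u_c=\pi_cu_c$. A sum over $x$ yields $\bar\pi_c=\pi_c$, and hence $\bar u_c=u_c$. $\square$

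Each $\theta_{jc}$ is a marginal of $u_c$, $v_c$, or $w_c$. An RLCM parameter that meets the hypotheses of Proposition 1 is therefore identifiable.

### Proof of Theorem 1

For $k\le K$, the mass functions $p_{k0}$ and $p_{k1}$ are distinct and both sum to one, so they are linearly independent. Choose functions $s_{k0},s_{k1}$ with $\langle s_{kb},p_{kb'}\rangle=\mathbb 1(b=b')$, and put $\phi_\alpha(x)=\prod_{k=1}^K s_{k,\alpha_k}(x_k)$. (Similar products underlie the $T$-matrix transformations of Xu, 2017.) Then

$$
\langle\phi_\alpha,u_{\alpha'}\rangle=\prod_{k=1}^K\langle s_{k,\alpha_k},p_{k,\alpha'_k}\rangle=\mathbb 1(\alpha=\alpha'). \tag{8}
$$

Hence the $u_\alpha$ are linearly independent, and the same argument applies to the $v_\alpha$. The $w_\alpha$ are distinct by (A2), so Proposition 1 gives identifiability.

For the claim about labels, suppose the competitor's item $k$ has simple structure for attribute $\tau(k)$, where $\tau$ is a permutation. By Eq. 3,

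$$
\alpha_k=\alpha'_k\iff\theta_{k\alpha}=\theta_{k\alpha'}\iff\sigma(\alpha)_{\tau(k)}=\sigma(\alpha')_{\tau(k)}.
$$

Thus $\sigma(\alpha)_{\tau(k)}$ equals $\alpha_k$ for every $\alpha$, or equals $1-\alpha_k$ for every $\alpha$. So $\sigma$ is an attribute relabeling. $\square$

### Proof of Theorem 2

We check that each hypothesis of Proposition 1 holds almost everywhere in $\Omega_{\boldsymbol\Delta}$. This is clear for the positivity of $\boldsymbol\pi$.

Removing the denominators in Eq. 2 multiplies each $u_\alpha$ by a positive constant and leaves the matrix with $(x,\alpha)$ entry

$$
\exp\Big(\sum_{j=1}^K\boldsymbol a_\alpha^\top\boldsymbol\beta_{j,x_j}\Big).
$$

Since $\boldsymbol a_\alpha$ is binary, these entries are monomials in the exponentials of the active coefficients. Set the active $\beta_{kkm}$, $k\le K$, equal to one and all other coefficients equal to zero. By (B1), each item $k\le K$ then has simple structure for attribute $k$, so the matrix has full column rank by Eq. 8.

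Some $C\times C$ minor is therefore a nonzero polynomial in these exponentials. Such a polynomial vanishes only on a null set of coefficients, by Fubini's theorem and induction on the number of variables, because a nonzero polynomial in one variable has finitely many roots. Thus the $u_\alpha$ are linearly independent almost everywhere. The same holds for the $v_\alpha$.

Finally, let $\alpha\ne\alpha'$ and choose $k$ with $\alpha_k\ne\alpha'_k$. By (B2), some $\beta_{jkm}$ with $j>2K$ is active. The equality $w_\alpha=w_{\alpha'}$ forces $(\boldsymbol a_\alpha-\boldsymbol a_{\alpha'})^\top\boldsymbol\beta_{jm}=0$. This equation defines a proper hyperplane, since $\beta_{jkm}$ appears with multiplier $\pm1$. The $w_\alpha$ are therefore distinct outside finitely many hyperplanes. $\square$

### Proof of Theorem 3

*Sufficiency.* The proof of Theorem 1 used (A2) only to show, within Proposition 1, that each column of $G$ has at most one nonzero entry. With the functions $\phi_\alpha$ of Eq. 8, the entries are

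$$
g_{\alpha d}=\frac{\bar\pi_d}{\pi_\alpha}\prod_{k=1}^K\langle s_{k,\alpha_k},\bar\theta_{kd}\rangle .
$$

For fixed $d$, the set $\{\alpha:g_{\alpha d}\ne0\}$ is thus a Cartesian product of subsets of $\{0,1\}$, possibly empty. If it had more than one member, it would contain profiles $\alpha,\alpha'$ that differ in exactly one attribute. Equation 7 would give $w_\alpha=\bar w_d=w_{\alpha'}$, contrary to (A2′). The rest of the proof is unchanged.

*Necessity.* Suppose $\alpha$ and $\alpha'$ differ only in attribute $k$ and have the same response probabilities on all items $j>2K$. By (A1), they then agree on every item except $k$ and $K+k$. Let $p,p'$ be their mass functions on item $k$, and $q,q'$ those on item $K+k$. For every $\varepsilon$,

$$
\pi_\alpha\,p\otimes q+\pi_{\alpha'}\,p'\otimes q'=(\pi_\alpha p+\varepsilon p')\otimes q+p'\otimes(\pi_{\alpha'}q'-\varepsilon q).
$$

For small $\varepsilon>0$, both vectors in parentheses are positive. Normalizing them produces two classes with probabilities $\pi_\alpha+\varepsilon$ and $\pi_{\alpha'}-\varepsilon$. With all other items and classes left as they were, the distribution of $\boldsymbol Y$ is unchanged. Since $P=2^K$, the new response probabilities arise from some $\bar{\boldsymbol B}$. If we choose $\varepsilon$ so that $\pi_\alpha+\varepsilon$ is not an entry of $\boldsymbol\pi$, the new parameter is not equivalent to $(\boldsymbol\pi,\boldsymbol B)$. $\square$

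## References

Allman, E. S., Matias, C., & Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics, 37*, 3099–3132.

Bonhomme, S., Jochmans, K., & Robin, J.-M. (2016). Estimating multivariate latent-structure models. *Annals of Statistics, 44*, 540–563.

Chen, Y., Culpepper, S., & Liang, F. (2020). A sparse latent class model for cognitive diagnosis. *Psychometrika, 85*, 121–153.

Culpepper, S. A. (2019). An exploratory diagnostic model for ordinal responses with binary attributes: Identifiability and estimation. *Psychometrika, 84*, 921–940.

Elby, A., & Bub, J. (1994). Triorthogonal uniqueness theorem and its relevance to the interpretation of quantum mechanics. *Physical Review A, 49*, 4213–4216.

Fang, G., Liu, J., & Ying, Z. (2019). On the identifiability of diagnostic classification models. *Psychometrika, 84*, 19–40.

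Gu, Y. (2022). Blessing of dependence: Identifiability and geometry of discrete models with multiple binary latent variables. arXiv:2203.04403.

Gu, Y., & Dunson, D. B. (2021). Bayesian pyramids: Identifiable multilayer discrete latent structure models for discrete data. arXiv:2101.10373.

Harshman, R. A. (1972). Determination and proof of minimum uniqueness conditions for PARAFAC1. *UCLA Working Papers in Phonetics, 22*, 111–117.

Jiang, T., & Sidiropoulos, N. D. (2004). Kruskal's permutation lemma and the identification of CANDECOMP/PARAFAC and bilinear models with constant modulus constraints. *IEEE Transactions on Signal Processing, 52*, 2625–2636.

Kirkpatrick, K. A. (2001). Uniqueness of a convex sum of products of projectors. arXiv:quant-ph/0104093.

Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications, 18*, 95–138.

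Leurgans, S. E., Ross, R. T., & Abel, R. B. (1993). A decomposition for three-way arrays. *SIAM Journal on Matrix Analysis and Applications, 14*, 1064–1083.

Liu, Y., & Culpepper, S. A. (2024). Restricted latent class models for nominal response data: Identifiability and estimation. *Psychometrika, 89*, 592–625.

Lovitz, B., & Petrov, F. (2023). A generalization of Kruskal's theorem on tensor decomposition. *Forum of Mathematics, Sigma, 11*, e27.

Rhodes, J. A. (2010). A concise proof of Kruskal's theorem on tensor decomposition. *Linear Algebra and its Applications, 432*, 1818–1824.

Taveira Blomenhofer, A., & Lovitz, B. (2026). Border rank=rank for Kruskal tensors and a Kruskal's theorem for skew decompositions. arXiv:2608.21562.

Xu, G. (2017). Identifiability of restricted latent class models with binary responses. *Annals of Statistics, 45*, 675–707.

Zhang, W., Wang, Y., & Gu, Y. (2026). Discrete causal representation learning. arXiv:2603.25017.
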